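# A Short Proof of a Data-Driven Barrier Certificate Theorem for Discrete-Time General Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Samari and Lavaei construct a quadratic barrier certificate and a dynamic controller for an unknown nonlinear system by solving two linear equations and a linear matrix inequality (LMI). Their setting assumes a known dictionary that spans the dynamics, one noise-free trajectory, a compact state set and, tacitly, an unrestricted virtual input. We give a shorter, self-contained proof of their main theorem with the same hypotheses, controller and constants. We evaluate the LMI at one vector, formed from the state and its true successor, and complete one square. This replaces the matrix square root, the Cauchy–Schwarz and Young inequalities, the Schur complement and the congruence transformation of the original proof. The resulting certificate covers the horizons $T\ge1$ with $\eta_a+c_aT<\gamma_a$, as its definition requires. An example shows that the original proviso $\gamma_a>\eta_a$ does not by itself ensure that such a horizon exists.

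## 1 Introduction

A barrier certificate establishes safety through three inequalities [2]. The certificate is small on the initial set, is large on the unsafe set, and grows by a limited amount in one step. Only the third inequality involves the dynamics, so it is the one that must be recovered from measurements when the model is unknown. Samari and Lavaei [1, Theorem 2] do this for systems that are nonlinear in both the state and the input. Our purpose is to simplify their argument.

**State-of-the-art.** The representation of system behavior by linear combinations of recorded samples goes back to Willems et al. [3], and De Persis and Tesi [4] turned it into LMIs for controller design. De Persis, Rotulo and Tesi [5] extended the method to dictionaries of nonlinear functions, and handled nonlinear inputs by adding an integrator. Wooding and Lavaei [6, Corollary 4.7] obtained barrier certificates through a Schur complement when the nonlinearity can be cancelled exactly. The wider field is surveyed in [7].

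The theorem of [1] allows a nonlinear residual to remain. Its proof, the only one we know, has four stages:

1. A lemma gives a closed-loop representation with a linear part and a residual.
2. The certificate is expanded along this representation.
3. The cross term is factored through a matrix square root, then bounded by the Cauchy–Schwarz and Young inequalities.
4. The linear part is bounded by a Schur complement and a congruence.

**Primary contributions.** We show that the cross term and the linear part need no separate estimates. When the LMI is tested on the successor of the *nonlinear* closed loop, the certificate's next value appears directly, and what remains is a perfect square. The one-step inequality thus follows from the single display (10), for every solution of the conditions in [1] and with the same constants. We also make explicit two points that [1] leaves tacit: the virtual input set must contain the controller's values, and the horizon must fit between the two level values.

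Two ingredients are borrowed. The data identity (9) is the computation of [5, Lemma 1], which we carry out in full for one vector. Treating a state and its successor as joint arguments of a quadratic form is a familiar device in LMI analysis; see de Oliveira and Skelton [8]. Our contribution is its use to shorten this proof.

**Organization.** Section 2 sets up the systems and certificates. Section 3 contains the theorem, its proof and a consequence for trajectories. Section 4 gives the example on the horizon, and Section 5 concludes.

## 2 General Nonlinear Framework

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\mathbb I$ and $\mathbf 0$ for identity and zero matrices of suitable size. For a symmetric matrix $\mathcal P$, the relations $\mathcal P\succ0$ and $\mathcal P\succeq0$ mean positive definite and positive semidefinite. Its extreme eigenvalues are $\lambda_{\min}(\mathcal P)$ and $\lambda_{\max}(\mathcal P)$.

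### 2.2 The System and Its Augmentation

We follow the setting and symbols of [1].

**Definition 1 (A-dt-GNS).** A discrete-time general nonlinear system has the form $x^+=A\mathcal F(\zeta)$, where $x\in\mathbb R^n$ is the state, $u\in\mathbb R^m$ is the input, and

$$
\zeta=\begin{bmatrix}x\\u\end{bmatrix},\qquad 
\mathcal F(\zeta)=\begin{bmatrix}\zeta\\ \Psi(\zeta)\end{bmatrix}\in\mathbb R^N .
$$

The smooth map $\Psi$ is known and the matrix $A\in\mathbb R^{n\times N}$ is unknown. Appending $u^+=\vartheta$, with a virtual input $\vartheta\in\mathcal U^\zeta\subseteq\mathbb R^m$, gives the augmented system (A-dt-GNS)

$$
\zeta^+=\mathcal A\mathcal F(\zeta)+\mathcal B\vartheta,\qquad
\mathcal A=\begin{bmatrix}A\\ \mathbf 0\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}\mathbf 0\\ \mathbb I\end{bmatrix}. \tag{1}
$$

A static feedback for $\vartheta$ is therefore a dynamic controller for $u$.

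The augmented system has a compact state set $\mathcal X^\zeta$, with nonempty initial and unsafe subsets $\mathcal X^\zeta_{\mathrm o}$ and $\mathcal X^\zeta_1$. In [1, Section 2.4] these are built from products of state and input sets, so that avoiding $\mathcal X^\zeta_1$ within $\mathcal X^\zeta$ also enforces the constraints on $u$. From that construction we use only that $\mathcal X^\zeta_{\mathrm o}$ contains a nonzero point.

The set $\mathcal U^\zeta$ is left unspecified in [1], and the proof there places no restriction on $\vartheta$. Accordingly, $\mathcal U^\zeta$ is $\mathbb R^m$, or any set containing the values of the controller on $\mathcal X^\zeta$.

### 2.3 Augmented Control Barrier Certificates

**Definition 2 (A-CBC [1, Definition 3]).** Let $T\ge1$ be an integer. A smooth nonnegative function $\mathbb B_a$ is an augmented control barrier certificate (A-CBC) over the horizon $[0,T-1]$ if there are constants $\eta_a,\gamma_a>0$ and $c_a\ge0$ such that $\eta_a+c_aT<\gamma_a$ and

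$$
\mathbb B_a(\zeta)\le\eta_a\qquad\text{for all }\zeta\in\mathcal X^\zeta_{\mathrm o}, \tag{2a}
$$

$$
\mathbb B_a(\zeta)\ge\gamma_a\qquad\text{for all }\zeta\in\mathcal X^\zeta_1, \tag{2b}
$$

$$
\mathbb B_a(\mathcal A\mathcal F(\zeta)+\mathcal B\vartheta)\le\mathbb B_a(\zeta)+c_a
\qquad\text{for all }\zeta\in\mathcal X^\zeta\text{ and some }\vartheta=\vartheta(\zeta)\in\mathcal U^\zeta. \tag{2c}
$$

A feedback $\vartheta(\zeta)$ that achieves (2c) is an associated safety controller.

> **Problem 1.** Derive (2a)–(2c) from the data-dependent conditions of [1], with the controller and constants given there, using only elementary matrix algebra.

## 3 Data-Driven A-CBC and Safety Controller

Record one noise-free trajectory of (1) for $\mathcal T$ steps, and set

$$
\begin{aligned}
\mathcal M&=\begin{bmatrix}\mathcal F(\zeta(0))&\cdots&\mathcal F(\zeta(\mathcal T-1))\end{bmatrix},\\
\mathcal I&=\begin{bmatrix}\vartheta(0)&\cdots&\vartheta(\mathcal T-1)\end{bmatrix},\\
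\mathcal S^+&=\begin{bmatrix}\zeta(1)&\cdots&\zeta(\mathcal T)\end{bmatrix}.
\end{aligned}
$$

Reading (1) column by column gives

$$
\mathcal S^+=\mathcal A\mathcal M+\mathcal B\mathcal I. \tag{3}
$$

We can now state and prove the main theorem of [1]. Any extremum below that is not attained is to be read as a supremum or infimum.

**Theorem 1 (Data-Driven A-CBC and Safety Controller [1, Theorem 2]).** *In the setting of Section 2, let $\varpi>0$. Suppose that $\Pi\succ0$, $\mathcal Y\in\mathbb R^{\mathcal T\times(n+m)}$ and $\mathcal Z_2\in\mathbb R^{\mathcal T\times(N-n-m)}$ satisfy*

$$
\mathcal M\mathcal Y=\begin{bmatrix}\Pi\\ \mathbf 0\end{bmatrix},\qquad
\mathcal M\mathcal Z_2=\begin{bmatrix}\mathbf 0\\ \mathbb I\end{bmatrix}, \tag{4}
$$

$$
\begin{bmatrix}\frac1{1+\varpi}\Pi&\mathcal S^+\mathcal Y\\ (\mathcal S^+\mathcal Y)^\top&\Pi\end{bmatrix}\succeq0. \tag{5}
$$

*Put $\mathcal P=\Pi^{-1}$ and $\rho=1+\frac1\varpi$. Then $\mathbb B_a(\zeta)=\zeta^\top\mathcal P\zeta$ satisfies (2a)–(2c) with the controller*

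$$
\vartheta=\mathcal I\begin{bmatrix}\mathcal Y\mathcal P&\mathcal Z_2\end{bmatrix}\mathcal F(\zeta) \tag{6}
$$

*and the constants*

$$
c_a=\rho\,\lambda_{\max}(\mathcal P)\max_{\zeta\in\mathcal X^\zeta}|\mathcal S^+\mathcal Z_2\Psi(\zeta)|^2, \tag{7}
$$

$$
\eta_a=\lambda_{\max}(\mathcal P)\max_{\zeta\in\mathcal X^\zeta_{\mathrm o}}|\zeta|^2,\qquad
\gamma_a=\lambda_{\min}(\mathcal P)\min_{\zeta\in\mathcal X^\zeta_1}|\zeta|^2. \tag{8}
$$

*Hence, if $\gamma_a>\eta_a$, then $\mathbb B_a$ is an A-CBC with safety controller (6) for every integer $T\ge1$ with $c_aT<\gamma_a-\eta_a$.*

*Proof.* Fix $\zeta\in\mathcal X^\zeta$, and let $\zeta^+$ be its successor under (6). Put $g=\mathcal Y\mathcal P\zeta+\mathcal Z_2\Psi(\zeta)$ and $w=\mathcal S^+\mathcal Z_2\Psi(\zeta)$. Then $\mathcal Mg=\mathcal F(\zeta)$ by (4), and $\mathcal Ig=\vartheta$ by (6). So (1) and (3) give

$$
\zeta^+=(\mathcal A\mathcal M+\mathcal B\mathcal I)g=\mathcal S^+g=\mathcal S^+\mathcal Y\mathcal P\zeta+w. \tag{9}
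$$

Evaluate the quadratic form of (5) at the stacked vector $(\mathcal P\zeta^+,-\mathcal P\zeta)$. Since $\mathcal P\Pi\mathcal P=\mathcal P$, $\ \frac1{1+\varpi}=1-\frac1\rho$ and $\mathcal S^+\mathcal Y\mathcal P\zeta=\zeta^+-w$, we obtain

$$
\begin{aligned}
0&\le\Big(1-\frac1\rho\Big)\mathbb B_a(\zeta^+)-2(\zeta^+)^\top\mathcal P(\zeta^+-w)+\mathbb B_a(\zeta)\\
&=\mathbb B_a(\zeta)-\mathbb B_a(\zeta^+)+\rho\,\mathbb B_a(w)-\frac1\rho\,\mathbb B_a(\zeta^+-\rho w).
\end{aligned}\tag{10}
$$

The equality holds because both sides expand to $\mathbb B_a(\zeta)-(1+\frac1\rho)\mathbb B_a(\zeta^+)+2(\zeta^+)^\top\mathcal Pw$. As $\mathbb B_a\ge0$, it follows that

$$
\mathbb B_a(\zeta^+)\le\mathbb B_a(\zeta)+\rho\,\mathbb B_a(w).
$$

Finally, $\lambda_{\min}(\mathcal P)|y|^2\le\mathbb B_a(y)\le\lambda_{\max}(\mathcal P)|y|^2$ for every $y$. Taking $y=w$ gives $\rho\,\mathbb B_a(w)\le c_a$, and hence (2c). Taking $y\in\mathcal X^\zeta_{\mathrm o}$ gives (2a) and $\eta_a>0$, and taking $y\in\mathcal X^\zeta_1$ gives (2b). The last assertion is then Definition 2. ∎

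**Remark 1 (Relation to the Original Statement).** In [1], $\mathcal Z_2$ is chosen to minimize $\|\mathcal S^+\mathcal Z_2\|$ subject to (4). Theorem 1 covers every feasible $\mathcal Z_2$, including that one. The closed-loop representation that [1] takes from its Lemma 1 is derived here in (9), and no separate rank assumption is used.

The statement in [1] names no horizon. Its proof establishes (2a)–(2c), which leaves the horizon to be determined by Definition 2. We have written that restriction into the theorem, and Section 4 shows that it cannot be omitted.

**Remark 2 (Source of the Simplification).** The Schur complement in [1] amounts to minimizing the quadratic form of (5) over its first argument. This gives a statement about the linear part $\zeta^+-w$ alone, which must then be transferred to $\zeta^+$ by expansion and cross-term estimates. Using $\mathcal P\zeta^+$ as the first argument removes both the intermediate statement and the transfer. The square in (10) is the same elementary fact that underlies Young's inequality, and it is the only one needed.

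The proof of Theorem 1 discards the last term of (10). Keeping it gives a bound that does not grow with time, which we record together with the usual finite-horizon bound.

**Corollary 1 (Safety Within the State Set).** *Under the hypotheses of Theorem 1, consider a trajectory of (1) under (6) with $\zeta(0)\in\mathcal X^\zeta_{\mathrm o}$. If $\zeta(0),\dots,\zeta(k-1)\in\mathcal X^\zeta$, then*

$$
\mathbb B_a(\zeta(k))\le\min\big\{\eta_a+kc_a,\ \max\{\eta_a,4\rho c_a\}\big\}.
$$

*In particular, $\zeta(k)\notin\mathcal X^\zeta_1$ whenever the right-hand side is less than $\gamma_a$.*

*Proof.* The first bound follows by iterating (2c) from (2a). For the second, suppose that $\zeta\in\mathcal X^\zeta$ and $\mathbb B_a(\zeta^+)>\mathbb B_a(\zeta)$. Then (10) gives $\mathbb B_a(\zeta^+-\rho w)<\rho^2\mathbb B_a(w)\le\rho c_a$. By the parallelogram identity,

$$
\mathbb B_a(\zeta^+)\le2\,\mathbb B_a(\zeta^+-\rho w)+2\rho^2\,\mathbb B_a(w)\le4\rho c_a .
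$$

Thus $\mathbb B_a(\zeta^+)\le\max\{\mathbb B_a(\zeta),4\rho c_a\}$ for every $\zeta\in\mathcal X^\zeta$, and induction gives the second bound. The final claim follows from (2b). ∎

The second bound is of the standard ultimate-boundedness type. A similar threshold condition, with the same restriction to trajectories that remain in the state set, appears in [9, Theorem 1].

## 4 Case Study on the Horizon

We show that the hypotheses of Theorem 1 and $\gamma_a>\eta_a$ can all hold while no horizon $T\ge1$ is admissible. Take $n=m=1$, $x^+=x^2$ and $\Psi(\zeta)=x^2$, with

$$
\mathcal X^\zeta=[-2,2]\times[-\tfrac32,\tfrac32],\qquad
\mathcal X^\zeta_{\mathrm o}=[-\tfrac12,\tfrac12]^2,\qquad
\mathcal X^\zeta_1=\{\zeta\in\mathcal X^\zeta: x\ge1\text{ or }|u|\ge1\}.
$$

These sets arise from the construction in [1] with the input constraint $|u|\le1$ and $\epsilon_1=\epsilon_2=\frac12$.

Collect $\mathcal T=4$ samples from $\zeta(0)=(\frac12,\frac12)$ with $\vartheta\equiv0$. The first three columns of $\mathcal M$ are

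$$
\begin{bmatrix}1/2&1/4&1/16\\ 1/2&0&0\\ 1/4&1/16&1/256\end{bmatrix},
$$

with determinant $3/2048$. Hence (4) is solvable with $\Pi=\mathbb I$. Since $\mathcal S^+=\mathcal A\mathcal M$, every solution has $\mathcal S^+\mathcal Y=\mathbf 0$ and $\mathcal S^+\mathcal Z_2=(1,0)^\top$. So every feasible $\mathcal Z_2$ minimizes $\|\mathcal S^+\mathcal Z_2\|$, and (5) holds with $\varpi=1$. We obtain $\mathbb B_a(\zeta)=|\zeta|^2$ and $\eta_a=\frac12<1=\gamma_a$, but $c_a=32$.

No other choice of constants makes this function an A-CBC. At $\zeta=(2,0)$ it increases by $12+\vartheta^2$, so (2c) forces $c_a\ge12$. At $\zeta=(1,0)$, condition (2b) forces $\gamma_a\le1$. Thus $\eta_a+c_aT<\gamma_a$ fails for every $T\ge1$. The conclusion of [1, Theorem 2] must therefore be read with the horizon restriction stated in Theorem 1.

## 5 Conclusion and Discussion

The main theorem of [1] follows from one linear combination of the data, one evaluation of the LMI and the eigenvalue bounds for a quadratic form. The certificate, the controller and all three constants are unchanged. Like the original, the argument relies on noise-free data and on a dictionary that contains the dynamics. It would be of interest to see whether testing on the true successor also shortens the proofs for disturbed data and time delays, such as those in [9].
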